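\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbf R}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\fp}{\mathfrak p}
\newcommand{\cF}{\mathcal F}
\newcommand{\DEN}{\mathrm{DEN}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\di}{\operatorname{diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\spnewtheorem*{defi}{Definition}{\bfseries}{\rmfamily}

\begin{document}

\title{How Many Formulas Solve\\ a Linear Diophantine System?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A system of $n$ independent linear equations in $m>n$ unknowns can be solved
in a commutative domain by combining rational solutions with coprime
denominators. We ask how many fixed rational formulas are needed so that their
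values have coprime denominators for every solvable system. Over $\ZZ$, and
over $F[t]$ for a field $F$ of characteristic zero, the answer is exactly
$n(m-n)+1$, whatever the degrees of the formulas. Over $F[t]$ in positive
characteristic it is exactly two, and all solutions of a solvable system are
found deterministically by ring operations, exact divisions and one extended
GCD. We determine the number for every Dedekind domain, other than a field,
that has characteristic zero or a nonzero derivation. It is $1$, $2$ or
$n(m-n)+1$.
\end{abstract}

\section{Introduction}

Throughout, $\bR$ is a commutative domain with identity which is not a field,
and $\bK$ is its field of fractions. We consider the systems
$$
Ax=c,\qquad A\in\bR^{n\times m},\quad c\in\bR^n,\quad \rank A=n,
\eqno(1.1)
$$
where $1\le n<m$, and we put $d=n(m-n)$. A solution is called {\em rational}
if it lies in $\bK^m$ and {\em Diophantine} if it lies in $\bR^m$. The system
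is {\em solvable} if it has a Diophantine solution. The {\em denominator} of
$x\in\bK^m$ is the ideal $\DEN(x)=\{a\in\bR \mid ax\in\bR^m\}$.

Suppose that rational solutions $x_1,\ldots,x_l$ have coprime denominators,
that is, $1=\sum a_i$ with $a_i\in\DEN(x_i)$. Then $\sum a_ix_i$ is a
Diophantine solution. Malaschonok \cite{Mal00} proposes to solve (1.1) by
drawing rational solutions at random until this happens, and asks how the
number of draws can be estimated in rings other than $\ZZ$. For a square system
nothing has to be drawn, since one fixed formula, Cramer's, always serves.
We ask how many fixed formulas replace Cramer's rule when $m>n$.

\begin{defi}
Let $X$ be an $n\times m$ matrix and $y$ a column of $n$ indeterminates.
A {\em formula} is a vector of rational functions $x\in\bK(X,y)^m$ such that
$Xx=y$. It has a value at $(A,c)$ if it can be written with denominators that
do not vanish there. A list of formulas is {\em complete} if, for every
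solvable system (1.1), those values that exist have coprime denominators.
We denote by $N(\bR;n,m)$ the least length of a complete list, or $\infty$ if
there is no finite one.
\end{defi}

Equivalently, for every solvable system and every maximal ideal $\fp$, one of
the values must lie in $\bR_\fp^m$. The degrees and the complexity of the
formulas are not restricted.

The answer depends on the ring. For the integers and for polynomials over a
field $F$ we prove that
$$
N(\ZZ;n,m)=d+1,\qquad
N(F[t];n,m)=\begin{cases} d+1 &\text{if } \chr F=0,\\
                          2   &\text{if } \chr F>0.\end{cases}
$$
The parts of this result are related to earlier work as follows.

\smallskip
(1). {\bfseries Random rational solutions}.
Giesbrecht \cite{Gie97} and Mulders and Storjohann \cite{MS99} obtain rational
solutions from random preconditionings of the system. Over $\ZZ$ their expected
number in \cite{MS99} is $O(\log n+\log\log\|(A,c)\|)$, where $\|\cdot\|$ is
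the largest absolute value of an entry. It is reduced to a constant in
\cite{MS04}, where the set of preconditioners grows with the input. A
randomized reduction of the GCD of many integers to a few GCDs of pairs is
given in \cite{CFGH99}.

The algorithm of \cite{Mal00} uses only permutations, and the estimate of
\cite{MS99} does not carry over to them. Take $A=(I,2B)$ and
$c=(1,\ldots,1)^T$ over $\ZZ$, with all maximal minors of $(A,c)$ nonzero.
Among the $\binom mn$ solutions supported on $n$ columns, only the one on the
first $n$ columns has an odd denominator.

\smallskip
(2). {\bfseries Fixed formulas}.
Following the rank algorithm of Mulmuley \cite{Mul87}, the papers \cite{DGL05},
\cite{DGLQ06} give polynomially many Cramer-type formulas for systems over
fields, and for matrices over rings that have a generalized inverse. Their
denominators are sums of squares of minors, grouped by the sums of the indices.
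In section 2 we adapt this idea to prove $N\le d+1$ in every Pr\"ufer domain.
We use the corresponding sums of the minors themselves, which are the classical
parameters of the Grassmannian \cite{Hoc73}. This is the easy part of the
result.

\smallskip
(3). {\bfseries Lower bounds}.
Over an algebraically closed field, the matrices of rank less than $n$ cannot
be defined by fewer than $d+1$ equations \cite{BS90}. This does not bound $N$,
because a formula may depend nonlinearly on $c$, and its numerators may cancel
against its denominator at a particular system. We know of no earlier lower
bound for $N$. In section 3 we prove that for {\em every} finite set of
formulas over $\ZZ$ there is a solvable system at which no $d$ of them have
coprime denominators.

\smallskip
(4). {\bfseries Short lists}.
We call $U\in\bR[z]$ {\em unit-valued} if it is nonconstant and all its values
on $\bR$ are units. A semilocal domain has such a polynomial, namely $1+rz$
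with $r\ne0$ in the Jacobson radical. The rings $\ZZ$, $F[t]$ and the rings of
integers of number fields have none. These polynomials were studied in
\cite{GM76}. They are used in \cite{Lop94}, \cite{CL98} to show that certain
rings of integer-valued rational functions are Pr\"ufer domains; see also
\cite{Liu22}. The single formula of section 4 belongs to that circle of ideas.
The pair of formulas of section 4 works in $F[t]$, $\chr F>0$, although every
integer-valued rational function on this ring is a polynomial.

\medskip
{\bfseries Dedekind domains.}
Theorem~\ref{t:main} collects the results for this class. If $\bR$ has a
unit-valued polynomial, then $N=1$. Otherwise $N=d+1$ in characteristic zero,
and $N=2$ in positive characteristic provided that $\bR$ has a nonzero
derivation. For the remaining Dedekind domains of positive characteristic we
prove only $2\le N\le d+1$. As in the general part of \cite{Mal00}, the cost of
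an algorithm is counted in operations of $\bR$. We claim no improvement in bit
complexity.

\section{Formulas for Solutions in Pr\"ufer Domains}

\subsection{Reduction to One Equation}

Valuations are written additively. For a vector or a matrix $B$, we denote by
$v(B)$ the least valuation of its entries. We say that $B$ is {\em integral at}
$v$ if $v(B)\ge0$.

In this section $\bR$ is a Pr\"ufer domain, so $\bR_\fp$ is a valuation ring
for each maximal ideal $\fp$. The corresponding valuations of $\bK$ are called
the {\em valuations of} $\bR$. An element of $\bK$ lies in $\bR$ if and only if
it is integral at all of them.

For an $n$-element set $J\subset\{1,\ldots,m\}$, let $A_J$ be the submatrix of
$A$ on the columns $J$, and let $\delta_J=\det A_J$. Let $Y_J$ be the
$m\times n$ matrix whose rows with indices in $J$ form the adjoint matrix
$A_J^*$ and whose other rows are zero. Then $AY_J=\delta_JI$. By Cramer's rule,
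each entry of $Y_JA$ is zero or, up to sign, a maximal minor of $A$.

The {\em weight} of $J$ is $\sum_{j\in J}j-n(n+1)/2$. It takes all the values
$0,1,\ldots,d$. Let $f_k$ and $Y_k$ be the sums of the $\delta_J$ and of the
$Y_J$ over the sets $J$ of weight $k$, and put $f=(f_0,\ldots,f_d)$. Then
$$
AY_k=f_kI,\qquad k=0,\ldots,d. \eqno(2.1)
$$
If $A_J=I$ for a set $J$ of weight $k$ and the other columns of $A$ are zero,
then $f$ is the $k$-th unit vector. In particular, $f_k$ is a nonzero
polynomial in the entries of $A$.

\begin{lemma}\label{l:content}
If $\rank A=n$, then $v(f)=\min_J v(\delta_J)$ for every valuation $v$ of $\bK$.
In particular $f\neq0$.
\end{lemma}

\begin{proof}
Let the minimum be attained at $J_0$. The matrix $A_{J_0}^{-1}A$ is integral at
$v$, and its maximal minors are $\delta_J/\delta_{J_0}$. Its image over the
residue field has rank $n$. For this image, let $j_s$ be the least $j$ such
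that the first $j$ columns have rank $s$. The columns $j_1,\ldots,j_n$ are
independent, and any independent columns $i_1<\cdots<i_n$ satisfy $i_s\ge j_s$
for all $s$. Thus $\{j_1,\ldots,j_n\}$ is the only independent $n$-set of its
weight $k$. Exactly one term of the sum $f_k/\delta_{J_0}$ has a nonzero
residue, so $v(f_k)=v(\delta_{J_0})$. The inequality $v(f)\ge v(\delta_{J_0})$
is clear. \qed
\end{proof}

\begin{defi}
Let $f\in\bK^{d+1}$, $f\ne0$. A vector $u\in\bK^{d+1}$ is {\em good for $f$ at
$v$} if
$$
\la u,f\ra=\sum_{k=0}^d u_kf_k=1 \qquad\text{and}\qquad v(u)\ge -v(f).
$$
\end{defi}

\begin{lemma}\label{l:good}
Let $u$ be good for $f$ at a valuation $v$ of $\bR$, and let $G=\sum_k u_kY_k$.
Then $AG=I$, and $GA$ is integral at $v$. If (1.1) is solvable, then its
solution $Gc$ is integral at $v$.
\end{lemma}

\begin{proof}
The equality $AG=I$ follows from (2.1). Lemma~\ref{l:content} gives
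$v(Y_kA)\ge v(f)$, whence $v(GA)\ge0$. If $c=Aw$ with $w\in\bR^m$, then
$Gc=(GA)w$. \qed
\end{proof}

\begin{theorem}\label{t:upper}
In a Pr\"ufer domain the formulas
$$
x_k=f_k^{-1}Y_kc,\qquad k=0,\ldots,d, \eqno(2.2)
$$
form a complete list. Hence $N(\bR;n,m)\le d+1$.
\end{theorem}

\begin{proof}
Given $v$, choose $k$ with $v(f_k)=v(f)$. The $k$-th unit vector divided by
$f_k$ is good for $f$ at $v$. Apply Lemma~\ref{l:good}. \qed
\end{proof}

The next statement is the usual description of all solutions by a generalized
inverse \cite{HW70}.

\begin{corollary}\label{c:all}
Let $u$ be good for $f$ at all valuations of $\bR$, and let $G=\sum_k u_kY_k$.
Then (1.1) is solvable if and only if $Gc\in\bR^m$. In this case the set of its
Diophantine solutions is $Gc+(I-GA)\bR^m$.
\end{corollary}

\begin{proof}
Lemma~\ref{l:good} gives the criterion and shows that $GA\in\bR^{m\times m}$.
We have $A(I-GA)=0$, and every solution $x$ equals $Gc+(I-GA)x$. \qed
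\end{proof}

\subsection{The Cost of Evaluation}

The sums $f_k$ may have exponentially many terms, but they can be computed in
polynomial time. Let $Z=\di(z,z^2,\ldots,z^m)$, and let $Q$ be the alternating
matrix of order $m$ with all entries above the diagonal equal to $1$. For even
$n$, the minor summation formula of Okada \cite{Oka89}, \cite{Ste90} states
that the sum of the maximal minors of an $n\times m$ matrix $B$ is
$\Pf(BQB^T)$. For $B=AZ$ it gives
$$
\Pf(AZQZA^T)=z^{n(n+1)/2}\sum_{k=0}^d f_kz^k. \eqno(2.3)
$$
For odd $n$ we use $B=\di(1,AZ)$ instead. The entry $(j,i)$ of $Y_k$ is
$\partial f_k/\partial a_{i,j}$. Since $f_k$ has degree at most one in
$a_{i,j}$, this is the increment of $f_k$ when $1$ is added to $a_{i,j}$.

A Pfaffian can be computed over any commutative ring by polynomially many
operations without division \cite{MSV04}, and here we may work modulo
$z^{nm+1}$. So all $f_k$ and $Y_k$ are obtained by $m^{O(1)}$ additions,
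subtractions and multiplications in $\bR$.

\section{Lower Bounds in Commutative Domains}

\subsection{Common Poles in a Field of Rational Functions}

Let $\bk$ be any field, and let $w$ be a column of $m$ new indeterminates. The
generic solvable system is $Xx=Xw$. Put
$$
L=\bk(X,w),\qquad L_0=\bk(X,Xw),\qquad C=\bk(w).
$$
Since $L=L_0(w_{n+1},\ldots,w_m)$, the entries of $X$ and $Xw$ are
algebraically independent over $\bk$, and $L=L_0(w)$ has transcendence degree
$m-n$ over $L_0$. We may therefore substitute $y=Xw$, and regard a formula with
coefficients in $\bk$ as a vector $x\in L_0^m$ such that $x-w\in\ker X$.

The valuations in this subsection may have any rank. We use Chevalley's
theorem, by which a valuation extends to every larger field.

\begin{lemma}\label{l:flat}
Let $x_1,\ldots,x_l$, $l\ge1$, be formulas such that the vectors $x_i-w$ do not
span $\ker X$ over $L$. Then $L$ has a valuation $v$, trivial on $C$, such that
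$v(x_i)<0$ for all $i$.
\end{lemma}

\begin{proof}
The affine hull $\Lambda\subset L^m$ of the $x_i$ is defined over $L_0$ and has
dimension less than $m-n$. So the coordinates of any point of $\Lambda$
generate an extension of $L_0$ of transcendence degree less than $m-n$. Hence
$w\notin\Lambda$, and there is a row $\psi$ over $L$ such that $\psi(x_i-w)=1$
for all $i$.

Let $a$ be the first row of $X$, let $\lambda$ be a new indeterminate, and put
$\eta=\psi+\lambda a$. Since $a(x_i-w)=0$, we have
$$
\eta(x_i-w)=1,\qquad i=1,\ldots,l. \eqno(3.1)
$$
The entries of $\eta$ are algebraically independent over $C$. Indeed, let $P$
be a nonzero polynomial over $C$ of degree $e$, with leading form $P_e$. The
coefficient of $\lambda^e$ in $P(\eta)$ is $P_e(a)\ne0$. (This is the
leading-form argument used by Dvir \cite{Dvi09} for Kakeya sets.)

The order of vanishing at $\eta=0$ is therefore a valuation of $C(\eta)$,
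trivial on $C$. Extend it to a valuation $v$ of $L(\lambda)$. As $v(\eta)>0$
and $v(w)=0$, (3.1) forces $v(x_i)<0$. \qed
\end{proof}

We shall also use Rado's theorem \cite{Rad42} in the following form. Let
finitely many finite subsets of an extension of a field $E$ be given. If, for
every $s$, any $s$ of them generate an extension of $E$ of transcendence degree
at least $s$, then one can choose an element in each subset so that the chosen
elements are algebraically independent over $E$.

\begin{lemma}\label{l:poles}
For any formulas $x_1,\ldots,x_l$ with $l\le d$, the field $L$ has a valuation
$v$, trivial on $C$, such that $v(x_i)<0$ for all $i$.
\end{lemma}

\begin{proof}
For $S\subset\{1,\ldots,l\}$, let $E_S$ be the field generated over $C$ by the
components of the $x_i$, $i\in S$. Let $\tau(S)$ be its transcendence degree
over $C$. Choose $S$ to maximize $|S|-\tau(S)$, taking $S=\emptyset$ if the
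maximum is $0$.

We first find a valuation $v_0$ of $E_S$, trivial on $C$, with $v_0(x_i)<0$ for
$i\in S$. If $S$ is empty, take the trivial valuation. Otherwise
$\tau(S)<|S|\le d$. Write $X=(X_0,X_1)$ with a square block $X_0$. If the
vectors $x_i-w$, $i\in S$, spanned $\ker X$, this space would be defined over
$E_S$. Its normalized basis
$$
\begin{pmatrix}-X_0^{-1}X_1\\ I\end{pmatrix}
$$
would then have entries in $E_S$. This is impossible, because the $d$ entries
of $X_0^{-1}X_1$ are algebraically independent over $C$. So Lemma~\ref{l:flat}
applies, and restriction to $E_S$ gives $v_0$.

By the choice of $S$, every set $S'$ disjoint from $S$ satisfies
$\tau(S\cup S')-\tau(S)\ge|S'|$. By Rado's theorem we can choose a component
$\xi_i$ of each $x_i$, $i\notin S$, so that the $\xi_i$ are algebraically
independent over $E_S$. For a nonzero polynomial in the $\xi_i$ over $E_S$ put
$$
v\Big(\sum_\mu e_\mu\xi^\mu\Big)=\min_{e_\mu\ne0}\big(-|\mu|,\,v_0(e_\mu)\big),
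$$
where $|\mu|$ is the total degree and the pairs are ordered lexicographically.
This defines a valuation that extends $v_0$ and satisfies $v(\xi_i)<0$. Any
extension of it to $L$ is as required. \qed
\end{proof}

The matrix $X$ need not be integral at this valuation. Scaling removes the
difficulty.

\begin{theorem}\label{t:ring}
Let $x_1,\ldots,x_l$, $l\le d$, be formulas with coefficients in $\bk$. There
is a valuation ring $V$ of $L$ such that $\bk[X,w]\subset V$ and
$x_i\notin V^m$ for all $i$.
\end{theorem}

\begin{proof}
Let $\sigma$ be a new indeterminate, and let $\iota:L\to L(\sigma)$ be the
embedding over $C$ given by $X\mapsto\sigma X$. The vectors $\iota(x_i)$ lie in
$L_0(\sigma)^m$ and satisfy $X\iota(x_i)=Xw$. Hence, if $\iota(x_i)$ has no
pole at $\sigma=0$, its value at $\sigma=0$ is again a formula. Let $v$ be the
valuation that Lemma~\ref{l:poles} gives for these values.

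Let $V'$ consist of the elements of $L(\sigma)$ that have no pole at $\sigma=0$
and whose value there is integral at $v$. This is a valuation ring. It contains
$C$ and the entries of $\sigma X$, and each $\iota(x_i)$ has a component
outside it. Take $V=\iota^{-1}(V')$. \qed
\end{proof}

\subsection{Common Divisors in a Domain}

In this subsection $\bR$ has no unit-valued polynomial; it need not be a
Pr\"ufer domain. Since $\bR$ is not a field, all its nonzero ideals are
infinite. We shall turn the ring $V$ into a system over $\bR$. The first lemma
is Schur's classical argument on the prime divisors of a polynomial; compare
\cite{GM76}.

\begin{lemma}\label{l:schur}
Let $r\in\bR$, $r\ne0$, and let $P$ be a nonconstant polynomial in one variable
over $\bR'=\bR[1/r]$. There are a nonzero nonunit $\pi\in1+r\bR$ and an element
$b\in\bR$ such that $P(b)\in\pi\bR'$.
\end{lemma}

\begin{proof}
After multiplying $P$ by a power of $r$ and shifting the variable by an element
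of $\bR$, we may assume that $P\in\bR[z]$ and $P(0)\ne0$. The polynomial
$P_1(z)=P(rP(0)z)/P(0)$ is nonconstant and lies in $1+r\bR[z]$. Some value
$P_1(a)$, $a\in\bR$, lies in a maximal ideal. Changing $a$ modulo this ideal,
we can make $P_1(a)\ne0$. Take $\pi=P_1(a)$ and $b=rP(0)a$. \qed
\end{proof}

Note that $r$ is invertible modulo $\pi$. Therefore
$\bR'/\pi^j\bR'=\bR/\pi^j\bR$ for all $j$, and $\bR'\subset\bR_\fp$ for every
maximal ideal $\fp$ that contains $\pi$.

\begin{lemma}\label{l:transfer}
Let $\bk$ be a perfect subfield of $\bK$, let $T=(T_1,\ldots,T_s)$, $s\ge1$, be
indeterminates, and let $V$ be a valuation ring of $\bk(T)$ that contains
$\bk[T]$. Let $\xi_1,\ldots,\xi_l\in\bk(T)\setminus V$, let $\Delta\in\bk[T]$
be a nonzero polynomial with all $\Delta\xi_i\in\bk[T]$, and let $r\in\bR$,
$r\neq0$. Then there are a nonzero $\mu\in1+r\bR$, a maximal ideal $\fp$ and a
point $a_0\in\bR^s$ such that
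$$
\Delta(a)\ne0,\qquad \xi_i(a)\notin\bR_\fp\quad(i=1,\ldots,l)
$$
for every $a\in\bR^s$ congruent to $a_0$ modulo $\mu$.
\end{lemma}

\begin{proof}
Replacing $\Delta$ by a multiple, we can write $1/\xi_i=g_i/\Delta$ with
$g_i\in\bk[T]$. The elements $1/\xi_i$ lie in the maximal ideal of $V$. So they
generate a proper ideal of the subring $B=\bk[T,1/\xi_1,\ldots,1/\xi_l]$, and
they all vanish at some closed point of the irreducible variety
$\operatorname{Spec}B$. Take an irreducible curve through this point on which
$\Delta$ is not identically zero. Normalize the curve, and complete it at a
point above the chosen one. Since $\bk$ is perfect, we obtain a homomorphism of
$\bk$-algebras
$$
B\to\bk'[[\sigma]],\qquad \bk'=\bk[z]/(P),
$$
with $P$ irreducible and separable. The image of $\Delta$ has a finite order
$e$ in $\sigma$. The images of the $1/\xi_i$ have positive order, so the images
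of the $g_i$ have order greater than $e$.

Truncate the image of $T$ modulo $\sigma^{e+1}$ and lift it to a vector
$\varphi\in\bk[z,\sigma]^s$. For a suitable $\gamma\in\bk[z]$ we have
$$
\Delta(\varphi)\equiv\sigma^e\gamma(z),\qquad g_i(\varphi)\equiv0
\pmod{(P,\sigma^{e+1})}, \eqno(3.2)
$$
$$
1\in(P,\gamma),\qquad 1\in(P,dP/dz). \eqno(3.3)
$$
These relations amount to finitely many polynomial identities. Replace $r$ by a
nonzero multiple so that all the polynomials occurring in them, including
$\Delta$ and the $g_i$, have coefficients in $\bR'=\bR[1/r]$.

Take $\pi$ and $b$ from Lemma~\ref{l:schur}. By (3.3), $b$ is a simple root of
$P$ modulo $\pi$, so Newton's iteration allows us to assume that
$P(b)\in\pi^{e+1}\bR'$. Put $\mu=\pi^{e+1}$, let $\fp$ be a maximal ideal that
contains $\pi$, and choose $a_0\in\bR^s$ congruent to $\varphi(b,\pi)$ modulo
$\mu\bR'$. If $a\equiv a_0$, then (3.2) gives
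$$
\Delta(a)\equiv\pi^e\gamma(b),\qquad g_i(a)\equiv0\pmod{\pi^{e+1}\bR'}.
$$
By (3.3), $\gamma(b)$ is a unit of $\bR_\fp$. So $\Delta(a)$ is $\pi^e$ times a
unit of $\bR_\fp$. In particular $\Delta(a)\ne0$, and the values $\xi_i(a)$
exist. Their inverses $g_i(a)/\Delta(a)$ lie in $\pi\bR_\fp$, so
$\xi_i(a)\notin\bR_\fp$. \qed
\end{proof}

\begin{theorem}\label{t:lower}
Let $\bR$ have no unit-valued polynomial, and let $\cF$ be a nonempty finite
set of formulas with coefficients in a perfect subfield $\bk$ of $\bK$. Then
there is a solvable system (1.1) at which all formulas of $\cF$ have values,
and the denominators of any $d$ or fewer of these values lie in a common
maximal ideal.
\end{theorem}

\begin{proof}
Let $T=(X,w)$. Let $\Delta\in\bk[T]$ be the product of a maximal minor of $X$
and the denominators of all components of the formulas of $\cF$, with $y=Xw$
substituted. This polynomial is nonzero. Every point $a=(A,w_0)$ over $\bR$
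with $\Delta(a)\ne0$ gives a solvable system $Ax=Aw_0$ of rank $n$, at which
all formulas of $\cF$ have values.

Let $\cF_1,\cF_2,\ldots$ be the nonempty subsets of $\cF$ with at most $d$
elements. For each $\cF_j$, Theorem~\ref{t:ring} gives a valuation ring and, in
every formula of $\cF_j$, a component outside this ring. Apply
Lemma~\ref{l:transfer} to these components for $j=1,2,\ldots$ in turn, with
$r=\mu_1\cdots\mu_{j-1}$. We obtain moduli $\mu_j$, maximal ideals $\fp_j$ and
points $a_j$. The moduli are pairwise comaximal. By the Chinese remainder
theorem there is a point $a$ congruent to $a_j$ modulo $\mu_j$ for all $j$. At
this point no formula of $\cF_j$ has its value in $\bR_{\fp_j}^m$, so all their
denominators lie in $\fp_j$. \qed
\end{proof}

\begin{corollary}\label{c:zero}
If $\bR$ has characteristic zero and no unit-valued polynomial, then
$N(\bR;n,m)\ge d+1$. If moreover $\bR$ is a Pr\"ufer domain, then equality
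holds.
\end{corollary}

\begin{proof}
Take $\bk=\bK$ in Theorem~\ref{t:lower}, and use Theorem~\ref{t:upper}. \qed
\end{proof}

Theorem~\ref{t:lower} also applies to adaptive and randomized algorithms.
Suppose that an algorithm over $\ZZ$ selects its formulas, by any tests or
random choices, from a finite set that depends only on $n$ and $m$. Then on
some solvable system it needs at least $d+1$ rational solutions in every run.
So the constant expected number in \cite{MS04} cannot be obtained from such a
set.

Without the assumption on the coefficients, the following bound remains.

\begin{theorem}\label{t:two}
If $\bR$ has no unit-valued polynomial, then $N(\bR;n,m)\ge2$.
\end{theorem}

\begin{proof}
Take one formula, and define $T$ and $\Delta$ for it as in the previous proof,
with $\bk=\bK$. By Theorem~\ref{t:ring}, one of its components $\xi$ is not in
$\bK[T]$. Write $\xi=g/h$ in lowest terms, where $h$ depends, say, on $T_1$.
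Since $\bR$ is infinite, we can substitute elements of $\bR$ for the other
variables so that, in $\bK[T_1]$, the polynomial $\Delta$ remains nonzero and
$h$ remains nonconstant and coprime to $g$.

Write $\alpha g+\beta h=1$, and choose $r\ne0$ so that these four polynomials
have coefficients in $\bR'=\bR[1/r]$. Lemma~\ref{l:schur} gives $\pi$ and $b$
with $h(b)\in\pi\bR'$. Changing $b$ modulo $\pi$, we can make
$h(b)\Delta(b)\ne0$. If $\fp$ is a maximal ideal containing $\pi$, then $g(b)$
is a unit of $\bR_\fp$, and so $\xi(b)\notin\bR_\fp$. Thus the formula does not
form a complete list. \qed
\end{proof}

\section{Short Lists of Formulas in Dedekind Domains}

\subsection{The Theorems on One and Two Formulas}

Now let $\bR$ be a Dedekind domain, and normalize its valuations to have the
value group $\ZZ$. By Lemma~\ref{l:good}, it is enough to construct a few
vectors $u$, depending rationally on $f$, one of which is good at each
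valuation.

\begin{defi}
A homogeneous polynomial $H$ over $\bR$ of degree $q\ge1$ is a {\em gauge} if,
for every nonzero vector $f$ over $\bK$ and every valuation $v$ of $\bR$, the
{\em defect}
$$
\eps=v(H(f))-q\,v(f)
$$
is less than $q$.
\end{defi}

The defect is nonnegative, and it does not change when $f$ is multiplied by a
nonzero scalar. A gauge has no nontrivial zero over $\bK$.

\begin{lemma}\label{l:iterate}
If there is a gauge in two variables, then there is a gauge in $d+1$ variables.
\end{lemma}

\begin{proof}
Let $W$ be a gauge of degree $M$ in two variables, and let $H$ be any gauge of
degree $q$. We show that $W(H(f),g^q)$, which has one more variable and degree
$Mq$, is a gauge. We may assume that $\min(v(f),v(g))=0$. Then one of $H(f)$
and $g^q$ has valuation at most $q-1$. Hence
$v(W(H(f),g^q))\le M(q-1)+M-1<Mq$. \qed
\end{proof}

Let $H$ be a gauge of degree $q$ in $f=(f_0,\ldots,f_d)$. Since $d\ge1$, we
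have $q\ge2$. Write $H=\sum_kf_kH_k$ with forms $H_k$ of degree $q-1$ over
$\bR$. Let $U(z)=1+zU_1(z)$ be a polynomial over $\bR$. Put
$$
\rho_k=f_k^q/H,\qquad \theta_k=1/U(\rho_k),\qquad
\Theta=\theta_0\theta_1\cdots\theta_d,
$$
and define two vectors $u'$ and $u''$ by
$$
u'_k=\frac{H_k}{H},\qquad
u''_k=\Theta u'_k+\theta_0\cdots\theta_{k-1}\frac{1-\theta_k}{f_k}.
\eqno(4.1)
$$
The last fraction is evaluated by the identity
$$
\frac{1-\theta_k}{f_k}=\theta_k\,U_1(\rho_k)\,\frac{f_k^{q-1}}{H}. \eqno(4.2)
$$
Thus $u'$ has a value at every $f\ne0$, and $u''$ has a value there if all
$U(\rho_k)$ are nonzero. We have $\la u',f\ra=1$. The second terms in (4.1)
telescope, so that $\la u'',f\ra=\Theta+(1-\Theta)=1$.

Substituting the sums of minors of section 2 for the $f_k$, we get two formulas
$$
x'=\sum_k u'_kY_kc,\qquad x''=\sum_k u''_kY_kc. \eqno(4.3)
$$
No denominator becomes identically zero under this substitution. Indeed, for
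$j\ne k$ there is a matrix for which $f$ is the $j$-th unit vector, and there
$H\ne0$ and $U(\rho_k)=1$.

\begin{lemma}\label{l:pair}
Let $f\ne0$, and let $\eps$ be the defect at a valuation $v$ of $\bR$. Then
$v(u')\ge-v(f)-\eps$. If
$$
v(U(\rho_k))\le\min(0,v(\rho_k)),\qquad k=0,\ldots,d, \eqno(4.4)
$$
then $v(\Theta)\ge\eps$, and $u''$ has a value which is good for $f$ at $v$.
\end{lemma}

\begin{proof}
The vectors $u'$, $u''$ are homogeneous of degree $-1$ in $f$, and the $\rho_k$
are homogeneous of degree $0$. So we may assume that $v(f)=0$. Then $v(H)=\eps$
and $v(u')\ge-\eps$.

Under (4.4) all $\theta_k$ exist and are integral at $v$. For some $k$ we have
$v(f_k)=0$. For this $k$, $v(\rho_k)=-\eps$ and so $v(\theta_k)\ge\eps$. Hence
$v(\Theta)\ge\eps$, and $\Theta u'$ is integral.

It remains to see that each $(1-\theta_k)/f_k$ is integral. This is clear if
$v(f_k)=0$. If $v(f_k)\ge1$, then $v(f_k^{q-1}/H)\ge q-1-\eps\ge0$. So $\rho_k$
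is integral too, and all the factors on the right of (4.2) are integral. \qed
\end{proof}

\begin{theorem}\label{t:short}
Let $\bR$ be a Dedekind domain of characteristic $p>0$ with a nonzero
derivation $D:\bR\to\bR$. Then $N(\bR;n,m)\le2$.
\end{theorem}

\begin{proof}
The derivation extends to $\bK$ and preserves each $\bR_\fp$. Hence
$v(Dg)\ge v(g)-1$ for all $g\in\bK$. Choose $t\in\bR$ with $Dt\ne0$. Only
finitely many primes divide $Dt$, so there is a multiple $M$ of $p$ such that
$M>v(Dt)+1$ for all $v$.

We claim that $W(a,b)=a^M+tb^M$ is a gauge. Let $\min(v(a),v(b))=0$. If
$v(b)>0$, then $v(W(a,b))=0$. If $v(b)=0$, then the equality
$D(W(a,b))=b^MDt$ gives $v(W(a,b))\le v(Dt)+1<M$.

By Lemma~\ref{l:iterate} there is a gauge $H$ in $d+1$ variables. Take
$U(z)=1+z$ in (4.1), and fix $f\ne0$ and $v$. If $\eps=0$, then $u'$ is good at
$v$. If $0<\eps<q$, then $v(\rho_k)=q\,v(f_k)-\eps$ is never zero. Therefore
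$v(1+\rho_k)=\min(0,v(\rho_k))$ for all $k$, and $u''$ is good at $v$ by
Lemma~\ref{l:pair}. By Lemma~\ref{l:good} the list (4.3) is complete. \qed
\end{proof}

The coordinate ring of every smooth irreducible affine curve over a field has a
nonzero derivation, and so have its localizations.

\begin{theorem}\label{t:one}
If a Dedekind domain $\bR$ has a unit-valued polynomial, then $N(\bR;n,m)=1$.
\end{theorem}

\begin{proof}
Let $U_0$ be unit-valued. Dividing it by $U_0(0)$, we may assume that
$U_0(0)=1$. Let $e$ be its degree and $\ell$ its leading coefficient. Choose an
integer $s$ with $s>v(\ell)$ for all $v$, and put $U(z)=U_0(z^s)$.

Let $z\in\bK$. If $v(z)\ge0$, then $z$ has the same residue as an element of
$\bR$, and so $v(U(z))=0$. If $v(z)<0$, then the leading term of $U(z)$ has
smaller valuation than all the other terms, and
$$
v(U(z))=v(\ell)+es\,v(z)\le s-1+s\,v(z)\le v(z).
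$$
It follows that the defect of the form $a^{es}U(b/a)$ is always $0$ or
$v(\ell)$, so this form is a gauge. Lemma~\ref{l:iterate} gives a gauge $H$ in
$d+1$ variables. It also follows that (4.4) holds for every $f\ne0$ and every
$v$. By Lemmas~\ref{l:pair} and \ref{l:good}, the formula $x''$ alone forms a
complete list. \qed
\end{proof}

\begin{theorem}\label{t:main}
Let $\bR$ be a Dedekind domain which is not a field, and let $1\le n<m$. If
$\bR$ has a unit-valued polynomial, then $N(\bR;n,m)=1$. If it has none, then
$$
2\le N(\bR;n,m)\le n(m-n)+1.
$$
In the latter case the upper bound is attained when $\chr\bR=0$, and the lower
bound is attained when $\chr\bR>0$ and $\bR$ has a nonzero derivation.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{t:one}. The inequalities are
Theorems~\ref{t:two} and \ref{t:upper}. The cases of equality follow from
Corollary~\ref{c:zero} and Theorem~\ref{t:short}. \qed
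\end{proof}

\subsection{Solving a Polynomial System with One GCD}

Let $\bR=F[t]$, where $F$ is a field of characteristic $p>0$. Let $q$ be the
least power of $p$ greater than $d$, so that $q\le pd$. In this ring there is a
gauge of small degree.

\begin{lemma}\label{l:explicit}
The form $H=f_0^q+tf_1^q+\cdots+t^df_d^q$ is a gauge.
\end{lemma}

\begin{proof}
We may assume that the $f_k$ are polynomials without a common factor. Suppose
that the $q$-th power of an irreducible polynomial divides $H(f)$, and let
$\tau$ be a root of this irreducible polynomial in the algebraic closure of
$F$. We have $f_k^q\equiv f_k(\tau)^q$ modulo $(t-\tau)^q$. So $(t-\tau)^q$
divides $\sum_kf_k(\tau)^qt^k$. This is impossible, since the last polynomial
is nonzero and has degree less than $q$. \qed
\end{proof}

With this gauge, a single B\'ezout identity merges the two formulas (4.3).

\begin{theorem}\label{t:gcd}
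Let $\bR=F[t]$, $\chr F=p>0$, and let $A\in\bR^{n\times m}$ have rank $n$.
Define $f_k$, $Y_k$ as in section 2 and $H$ as in Lemma~\ref{l:explicit}. Put
$\Pi=\prod_{k=0}^d(H+f_k^q)$, and let
$$
g=\gcd(H^{d+1},\Pi)=\alpha H^{d+1}+\beta\,\Pi,\qquad \alpha,\beta\in\bR.
$$
Put
$$
G=\frac1g\sum_{k=0}^d f_k^{q-1}
\Big((\alpha+\beta)\,t^kH^d+\beta H^k\prod_{j>k}(H+f_j^q)\Big)Y_k. \eqno(4.5)
$$
Then (1.1) is solvable if and only if $Gc\in\bR^m$. In this case the set of its
Diophantine solutions is $Gc+(I-GA)\bR^m$.
\end{theorem}

\begin{proof}
We use the notation of (4.1), with $H_k=t^kf_k^{q-1}$ and $U(z)=1+z$. Since
$H\ne0$, we have $g\ne0$. Put $a=H^{d+1}/g$ and $b=\Pi/g$. These are elements
of $\bR$ with $\alpha a+\beta b=1$ and $b/a=\prod_k(1+\rho_k)$. Put
$$
\tilde u_k=u'_k+\frac{f_k^{q-1}}{H}\prod_{j>k}(1+\rho_j),\qquad
u=a(\alpha u'+\beta\tilde u).
$$
Then (4.5) says that $G=\sum_ku_kY_k$. Telescoping gives
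$\la\tilde u,f\ra=b/a$, and therefore $\la u,f\ra=1$.

Let $v$ be a valuation of $\bR$. If $\eps=0$, then all $\rho_k$ are integral,
and both $v(u')$ and $v(\tilde u)$ are at least $-v(f)$. If $\eps>0$, then
(4.4) holds, as in the proof of Theorem~\ref{t:short}. In this case
$a=b\Theta$, and $u''=\Theta\tilde u$ by (4.2). Hence
$u=b(\alpha\Theta u'+\beta u'')$, and Lemma~\ref{l:pair} gives $v(u)\ge-v(f)$.
So $u$ is good for $f$ at every valuation of $\bR$, and
Corollary~\ref{c:all} applies. \qed
\end{proof}

\begin{corollary}
Over $F[t]$, $\chr F=p>0$, all solutions of a solvable system (1.1) are
described by a deterministic algorithm without branching. It uses the constant
$t$, one extended GCD of two polynomials, and a number of ring operations and
exact divisions that is polynomial in $m$ and $\log p$.
\end{corollary}

\begin{proof}
Compute $f_k$ and $Y_k$ by (2.3), and the powers by repeated squaring. After
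the extended GCD, the matrix $gG$ is obtained from (4.5) by ring operations.
The vector $Gc$ and the matrix $GA$ are then found by exact divisions by $g$.
\qed
\end{proof}

The constant $t$ is essential for a short list. If $F$ is perfect, then
Theorem~\ref{t:lower} with $\bk=F$ shows that a complete list of formulas with
coefficients in $F$ has at least $d+1$ members, as it does over $\ZZ$.

\end{document}
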